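\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KG}{K_{\mathcal G}}
\newcommand{\KL}{K_{\mathcal L}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Minimax error bounds for Fourier-trained Gaussian--Laplace mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimator of Dang and Entoma, which fits a Gaussian--Laplace mixture to the empirical characteristic function (CF) of $M$ observations. Once the model has a Laplace component, their bound on the expected squared $L_2$ error cannot fall below order $M^{-3/4}$. For the same estimator and any bounded target density, we prove an oracle inequality in which the sampling error of a $K$-component model has order at most
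\[
\frac{k}{M}\log\log\frac{16M}{k^5},\qquad k=\min\{K,M^{1/5}\}.
\]
The constants do not depend on $K$, and we assume neither separation of the components nor a lower bound on their weights. We show that this is the minimax rate whenever the Laplace components number at least two and form a fixed fraction of the model. For fixed component counts, the minimax risk has order $1/M$ with at most one Laplace component, and $(\log\log M)/M$ otherwise. We also treat model selection by validation and pseudo-samples from dependent data.
\end{abstract}

\section{Introduction}
Matching a model CF to the empirical CF is a classical way to estimate a probability law \cite{He}. It suits mixture models well: the fit is always a density, and the data enter only through finitely many Fourier values. Dang and Entoma \cite{DE} developed this approach for mixtures of Gaussian and Laplace kernels with unknown locations and scales. For $P$ nodes in a window $[-\eta',\eta']$, their main result \cite[Theorem~3.1]{DE} is
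\begin{equation}\label{eq:DE}
\E\|g-g_{\hth}\|_{L_2}^2<\frac1{2\pi}\Big(4\varepsilon+C_1\Big(2\varepsilon_1+\frac{2V_P}{M}\Big)+\frac{C'C_1^2}{P}\Big).
\end{equation}
Here $\varepsilon$ bounds the Fourier tails of the target and of the model, and $\varepsilon_1$ is an assumed almost-sure bound on the training loss. Further, $C_1/P\ge2\eta'/P$ is the mesh size, and $V_P$ is the average of $1-|G|^2$ over the nodes, where $G$ is the target CF. The sampling term grows with the window, whatever the size of the model. Since Laplace kernels need a wide window, this limits \eqref{eq:DE} to order $M^{-3/4}$ (Section~\ref{sec:disc}).

Two lines of earlier work bear on the correct rate. The first concerns mixture densities. Covering the whole parameter set, as in \cite{GV}, costs a factor $\log M$ per parameter. For smooth kernels, local entropy bounds remove this factor \cite{GH}. Most recently, Nguyen, Le, Rinaldo and Ho \cite[Corollary~7.2]{NLRH} obtained squared $L_2$ risk $O(1/M)$ for a moment estimator of a fixed number of location--scale Gaussians. Fourier sketches of separated Gaussian mixtures are analyzed in \cite{GBKT}. These results on smooth kernels do not cover the corner of the Laplace kernel. For infinite Laplace location mixtures, squared posterior rates $M^{-3/4}$ \cite{GaV} and $M^{-4/5}$ \cite{RS} are known up to logarithms.

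The second line concerns shape-constrained regression, and is the closest to our result. For $M$ observations with Gaussian noise, Gao, Han and Zhang \cite{GHZ} found the rate $k\log\log(16M/k)/M$ for monotone signals with $k$ constant pieces. Shen, Han and Han \cite{SHH} extended it to convex signals with $k$ linear pieces. Our lower bound adapts their multiscale idea. Their upper bounds use pieces of fixed dimension. Between two corners of a $K$-component mixture, however, the density may involve all $K$ components, which can nearly cancel those of a competing mixture.

We obtain four results.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item Theorem~\ref{thm:main} replaces \eqref{eq:DE} by an oracle inequality whose sampling term is bounded independently of the window. It needs neither an almost-sure loss bound nor a Lipschitz CF. On uniform midpoint grids its leading constant is one.
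\item Theorem~\ref{thm:minimax} gives a matching lower bound, uniformly from two Laplace components up to the nonparametric rate $M^{-4/5}$. It also determines the minimax order for every fixed pair of component counts.
\item Corollary~\ref{cor:val} shows that validation attains the rate without knowledge of the model size.
\item Theorem~\ref{thm:pseudo} extends the oracle inequality to pseudo-samples.
\end{itemize}
The main new tool is a local entropy bound for Gaussian--Laplace mixtures that is linear in the number of components (Lemma~\ref{lem:ent}).

Section~\ref{sec:setting} recalls the estimator, and Section~\ref{sec:error} proves the upper and lower bounds. Section~\ref{sec:pseudo} treats pseudo-samples, and Section~\ref{sec:concl} concludes. The deterministic lemmas are proved in the appendices.

\section{The Fourier-mixture method}\label{sec:setting}
\subsection{Data-driven setting and model}
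We observe $X_1,\dots,X_M\in\R$ with $M\ge3$, and set $\widehat G_M(\eta)=M^{-1}\sum_me^{i\eta X_m}$. We write $\|\cdot\|$ for the $L_2(\R)$ norm. The Fourier transforms of $f,g,h$ are $F,G,H$, so that $G(\eta)=\int e^{i\eta x}g(x)\,dx$. The model of \cite{DE} is
\[
g_\theta(x)=\sum_{j=1}^{\KG}\frac{\beta_j^{\mathcal G}}{\sqrt{2\pi}\sigma_j}e^{-(x-\mu_j)^2/(2\sigma_j^2)}+\sum_{\ell=1}^{\KL}\frac{\beta_\ell^{\mathcal L}}{2b_\ell}e^{-|x-\nu_\ell|/b_\ell},\qquad\theta\in\Theta.
\]
On $\Theta$ the weights are nonnegative with sum one, $|\mu_j|,|\nu_\ell|\le\overline\mu$, $\sigma_j\in[\sigma_{\min},\sigma_{\max}]$ and $b_\ell\in[b_{\min},b_{\max}]$. All five bounds are positive. We call the $\nu_\ell$ the \emph{knots} of $\theta$.

The window $[-\eta',\eta']$ is divided into $P$ cells with lengths in $[\delta_{\min},\delta_{\max}]$, and the $p$th cell contains the node $\eta_p$.

\begin{assumption}[Sampling and grid]\label{ass}\leavevmode
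\begin{enumerate}[noitemsep,topsep=2pt,label=(A\arabic*)]
\item The $X_m$ are i.i.d.\ with a bounded density $g$.
\item $\eta'\ge1$, $\delta_{\max}\le\kappa\delta_{\min}$ and $\delta_{\max}\le c_0/\log M$.
\end{enumerate}
\end{assumption}
Put $T=1/(2\delta_{\max})$ and $q=\int_{|x|>T}g$. The kernels have exponential tails, so we can fix $c_0\in(0,1/4]$, depending only on the five bounds, such that
\begin{equation}\label{eq:tail}
\|(1+|x|)g_\theta\one_{|x|>T}\|\le M^{-2}\qquad\text{for all }\theta\in\Theta.
\end{equation}
Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on the five bounds and $\kappa$.

\subsection{Training loss and effective dimension}
With $\Delta_p=\widehat G_M(\eta_p)-G_\theta(\eta_p)$ and $\lambda\ge0$, the loss of \cite{DE} is
\[
\mathrm{Loss}(\theta)=\frac1P\sum_p|\Delta_p|^2+\frac\lambda P\sum_p\big(|\operatorname{Re}\Delta_p|+|\operatorname{Im}\Delta_p|\big).
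\]
We let $\hth$ be any $\Theta$-valued, possibly randomized, statistic. Its optimization gap is
\[
\Gamma=\mathrm{Loss}(\hth)-\min_\Theta\mathrm{Loss},
\]
which vanishes for the exact minimizer. For functions on the nodes we use the real inner product
\[
\langle u,w\rangle_P=\frac{\eta'}{\pi P}\sum_p\operatorname{Re}(u_p\overline{w_p})
\]
and its norm $\|\cdot\|_P$. Finally, define
\begin{equation}\label{eq:Psi}
\Psi_M(x)=k\log\log\frac{16M}{k^5}\quad\text{with }k=\min\{x,M^{1/5}\},\qquad
K=\KL+\min\{\KG,\log M\},
\end{equation}
and write $\Psi=\Psi_M(K)$ and $r_0=(\Psi/M)^{1/2}$. For $a,x\ge1$ we have the elementary bounds
\begin{equation}\label{eq:Psib}
\max\{k,\,c\log\log(16M)\}\le\Psi_M(x)\le CM^{1/5},\qquad\Psi_M(ax)\le a\Psi_M(x).
\end{equation}

\section{Error analysis}\label{sec:error}
Condition (A2) is in force throughout. We first compare the grid norm with the $L_2$ norm, and then bound the sampling error along the model.

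\subsection{Discretization and truncation}
Write $\mathcal T(f)^2=(2\pi)^{-1}\int_{|\eta|>\eta'}|F|^2$.

\begin{lemma}[Norm comparison]\label{lem:disc}
Let $\theta,\theta'\in\Theta$ and $f=g_\theta-g_{\theta'}$.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
\item $\|F\|_P\le C\|f\|+CM^{-2}$ and $\|f\|\le C\|F\|_P+2\mathcal T(f)+CM^{-2}$. Also $\mathcal T(f)\le C(\eta')^{-3/2}$.
\item $\|G-G_\theta\|_P\le C(\|g-g_\theta\|+\sqrt{\eta'}q+M^{-2})$.
\item If $h\in L_2$ is supported in $[-T,T]$, then $\|H\|_P\le C\|h\|$.
\item If the nodes are the midpoints of a uniform partition, then
\[
\|g-g_{\theta'}\|\le\|g-g_\theta\|+\big(\|G-G_{\theta'}\|_P-\|G-G_\theta\|_P\big)_++C\big(\sqrt{\eta'}q+(\eta')^{-3/2}+M^{-2}\big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[At most one Laplace component]\label{lem:one}
If $\KL\le1$, there is $\eta_*\ge1$, depending only on $\KG$ and the five bounds, such that $\mathcal T(f)\le\|f\|/4$ whenever $\eta'\ge\eta_*$ and $f=g_\theta-g_{\theta'}$.
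\end{lemma}
These lemmas are proved in Appendices~\ref{app:disc} and~\ref{app:one}.

\subsection{Empirical-CF sampling error}
Let $\mathcal B(\theta^*,r)=\{g_\theta:\theta\in\Theta,\ \|g_\theta-g_{\theta^*}\|\le r\}$, and let $N(\epsilon,\cdot)$ denote the $L_2$ covering number.

\begin{lemma}[Local entropy]\label{lem:ent}
For every $\theta^*\in\Theta$, every integer $n\ge\KG+\KL$ and all $0<\epsilon\le r$,
\begin{equation}\label{eq:ent}
\log N(\epsilon,\mathcal B(\theta^*,r))\le Cn\Big[\log\frac r\epsilon+\log\log\Big(16+\frac1{n^2\epsilon}\Big)\Big].
\end{equation}
Moreover, for $r\ge r_0$ and $M^{-1/4}/2\le u\le1$,
\begin{equation}\label{eq:ent2}
\log N(ur,\mathcal B(\theta^*,r))\le C\Psi u^{-1/2}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:ent}. We apply the lemma through the usual chaining and peeling argument \cite{vdG}. Put $\xi=\widehat G_M-G$ and $\Phi(x)=(e^{i\eta_px})_p$, and let
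\begin{equation}\label{eq:v}
v=\sup\big\{\E\langle u,\Phi(X_1)\rangle_P^2:\ \|u\|_P\le1,\ u_p=0\text{ if }|\eta_p|>\sqrt M\big\}.
\end{equation}

\begin{lemma}[Sampling error along the model]\label{lem:noise}
Let the $X_m$ be i.i.d.\ from any law with CF $G$. For each fixed $\theta^*\in\Theta$,
\[
\Lambda=\sup_{\theta\in\Theta}\frac{\langle G_\theta-G_{\theta^*},\xi\rangle_P}{\|g_\theta-g_{\theta^*}\|+r_0}
\qquad\text{satisfies}\qquad\E\Lambda^2\le\frac{C(1+v)\Psi}M.
\]
\end{lemma}
\begin{proof}
Write $\xi=\xi^{\rm lo}+\xi^{\rm hi}$, where $\xi^{\rm lo}$ keeps the nodes with $|\eta_p|\le\sqrt M$. We have $|G_\theta(\eta)|\le C\eta^{-2}$ and $\E|\xi_p|^2\le1/M$. Minkowski's inequality therefore gives $\E\sup_\theta\langle G_\theta-G_{\theta^*},\xi^{\rm hi}\rangle_P^2\le CM^{-2}$. As $r_0^2\ge1/M$, this part contributes at most $C/M$ to $\E\Lambda^2$.

On the remaining nodes, $\|\Phi^{\rm lo}(x)\|_P^2\le C\min\{\eta',\sqrt M\}$. By Bernstein's inequality, for fixed $u$ and $y>0$, with probability at least $1-2e^{-y}$,
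\begin{equation}\label{eq:bern}
|\langle u,\xi^{\rm lo}\rangle_P|\le C\|u\|_P\big(\sqrt{vy/M}+M^{-3/4}y\big).
\end{equation}
Consider the radii $r=2^ir_0$, $i\ge0$, up to the first for which $\mathcal B(\theta^*,r)$ is the whole model. There are $O(\log M)$ of them. Choose $J$ with $M^{1/4}\le2^J<2M^{1/4}$. For $1\le j\le J$, \eqref{eq:ent2} gives a $2^{1-j}r$-net inside $\mathcal B(\theta^*,r)$ with at most $\exp(C\Psi2^{j/2})$ points. At level $0$ use $\{g_{\theta^*}\}$.

Link each net point to a nearest point of the preceding level. By Lemma~\ref{lem:disc}(i), the transform of a link at level $j$ has grid norm at most $C2^{-j}r$. Apply \eqref{eq:bern} to every link, with $C''\Psi2^{j/2}+y$ in place of $y$. Since $\Psi\ge c\log\log(16M)$, a large constant $C''$ makes the total failure probability, over all links and radii, at most $e^{-y}$. Summing along the chain in the smallest ball that contains $g_\theta$, we obtain, for all $\theta$ at once,
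\[
\frac{\langle G_\theta-G_{\theta^*},\xi^{\rm lo}\rangle_P}{\|g_\theta-g_{\theta^*}\|+r_0}
\le C\Big(\sqrt{\frac{v(\Psi+y)}M}+\frac{\Psi+y}{M^{3/4}}+M^{-1/4}\|\xi^{\rm lo}\|_P\Big).
\]
The last term bounds the remainder after level $J$. Now integrate in $y$, and use $\E\|\xi^{\rm lo}\|_P^2\le CM^{-1/2}$ and $\Psi\le CM^{1/5}$.
\end{proof}

\subsection{Main $L_2$ density-error bound}
\begin{theorem}[Oracle inequality]\label{thm:main}
Under Assumption~\ref{ass}, put
\[
S=\min\{(1+\|g\|_\infty)\Psi,\ \eta'\},\qquad\mathcal E=\eta'\big(q^2+\lambda^2+\E\Gamma\big).
\]
Then
\begin{equation}\label{eq:main}
\big(\E\|g-g_{\hth}\|^2\big)^{1/2}\le A\min_{\theta\in\Theta}\|g-g_\theta\|+C\Big(\frac SM+\frac1{(\eta')^3}+\mathcal E\Big)^{1/2},
\end{equation}
where $A\le C$. If the nodes are the midpoints of a uniform partition, one may take $A=1$.
\end{theorem}
\begin{proof}
Fix $\theta^*\in\Theta$. Put $x=\|G-G_{\hth}\|_P$, $a=\|G-G_{\theta^*}\|_P$ and $f=g_{\hth}-g_{\theta^*}$, so that $\|F\|_P\le x+a$. The first term of the loss equals $(\pi/\eta')\|\Delta\|_P^2$. The values of its second term at $\hth$ and $\theta^*$ differ by at most $\lambda(2\pi/\eta')^{1/2}\|F\|_P$. Expanding the squares in $\mathrm{Loss}(\hth)\le\mathrm{Loss}(\theta^*)+\Gamma$ gives
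\[
x^2-a^2\le2\langle F,\xi\rangle_P+\lambda\sqrt{\eta'}(x+a)+\eta'\Gamma.
\]
The right-hand side is at most $B(x+a)+B\rho+\eta'\Gamma$ for either of the choices
\begin{equation}\label{eq:choices}
(B,\rho)=\big(C\Lambda+\lambda\sqrt{\eta'},\ r_0+(\eta')^{-3/2}\big),\qquad
(B,\rho)=\big(2\|\xi\|_P+\lambda\sqrt{\eta'},\ 0\big).
\end{equation}
The first choice uses Lemma~\ref{lem:disc}(i), and the second uses Cauchy--Schwarz. If $x>a+B$, then $(x-a-B)^2\le(x-a-B)(x+a)\le B\rho+\eta'\Gamma$. Hence in all cases
\begin{equation}\label{eq:xa}
x\le a+2B+\rho+\sqrt{\eta'\Gamma}.
\end{equation}

We next bound $v$. Take $u$ as in \eqref{eq:v}, and put $w(y)=\langle u,\Phi(y)\rangle_P$. For real $h$ supported in $[-T,T]$, Lemma~\ref{lem:disc}(iii) gives $\int wh=\langle u,H\rangle_P\le C\|h\|$. Thus $\int_{-T}^Tw^2\le C$. Also $w^2\le C\min\{\eta',\sqrt M\}$ everywhere, so
\[
v\le C\big(\|g\|_\infty+q\min\{\eta',\sqrt M\}\big).
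\]
Since $q\Psi/M\le q^2+\Psi^2/M^2$ and $\Psi\le C\sqrt M$, Lemma~\ref{lem:noise} yields
\[
\E\Lambda^2\le C(1+\|g\|_\infty)\Psi/M+C\eta'q^2.
\]
We also have $\E\|\xi\|_P^2\le\eta'/M$. The better choice in \eqref{eq:choices} therefore gives
\[
\E(x-a)_+^2\le C\big(S/M+(\eta')^{-3}+\mathcal E\big).
\]
For midpoint grids, conclude by Lemma~\ref{lem:disc}(iv) and Minkowski's inequality. For general grids, use $\|g-g_{\hth}\|\le\|g-g_{\theta^*}\|+\|f\|$ and $\|F\|_P\le2a+(x-a)_+$, together with Lemma~\ref{lem:disc}(i) and (ii). Finally, minimize over $\theta^*$.
\end{proof}

The truncation, regularization and optimization terms in \eqref{eq:main} are each at most $1/M$ if
\begin{equation}\label{eq:tuning}
\eta'=M^{1/3},\qquad\lambda\le M^{-2/3},\qquad\E\Gamma\le M^{-4/3}.
\end{equation}
Condition (A2) can then be met with $P=O(M^{1/3}\log M)$ nodes.

\begin{corollary}[Selection by validation]\label{cor:val}
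For $0\le j\le\lceil\log_2M\rceil$, let $\Theta_j$ have $\KG=\KL=2^j$. Train $\hth_j\in\Theta_j$ on a common grid, under Assumption~\ref{ass} and \eqref{eq:tuning}. Let $\widehat g$ be the fit whose CF is nearest in $\|\cdot\|_P$ to the empirical CF of an independent sample of size $M$ from $g$. Then
\[
\E\|g-\widehat g\|^2\le C\min_j\Big\{\min_{\theta\in\Theta_j}\|g-g_\theta\|^2+(1+\|g\|_\infty)\frac{\Psi_M(2^j)}M\Big\}+C\eta'q^2.
\]
\end{corollary}
\begin{proof}
Fix $j$ and condition on the fits. Repeat the preceding proof with the set of fits in place of $\Theta$, taking $\theta^*=\hth_j$, $\lambda=\Gamma=0$ and $\Psi=\Psi_M(1)$. Lemma~\ref{lem:disc} does not depend on the component counts. The conclusion of Lemma~\ref{lem:noise} follows from \eqref{eq:bern} and a union bound over the $O(\log M)$ fits. Take expectations, apply Theorem~\ref{thm:main} to $\hth_j$, and use \eqref{eq:Psib}.
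\end{proof}

\subsection{Minimax optimality}
Let $\mathcal R_M=\inf_{\widetilde g}\sup_{\theta\in\Theta}\E_{g_\theta}\|\widetilde g-g_\theta\|^2$, where the infimum runs over all estimators based on the full sample.

\begin{theorem}[Minimax risk]\label{thm:minimax}\leavevmode
\begin{enumerate}[topsep=2pt,label=(\roman*)]
\item If $\KL\ge2$, then
\[
c\,\frac{\Psi_M(\KL)}M\le\mathcal R_M\le C\,\frac{\Psi_M(K)}M.
\]
The Fourier-mixture estimator attains the upper bound under \eqref{eq:tuning}. The two bounds have the same order whenever $\min\{\KG,\log M\}$ is at most a fixed multiple of $\KL$.
\item If $\KL\le1$, then $c/M\le\mathcal R_M\le C\eta_*/M$. The estimator attains the upper bound with $\eta'=\eta_*$, $\lambda\le M^{-1/2}$ and $\E\Gamma\le1/M$.
\end{enumerate}
\end{theorem}
For $\KL=0$, the rate in (ii) was already obtained for a different estimator in \cite{NLRH}.

\begin{proof}
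\emph{Upper bounds.} If $g=g_\theta$, then $\|g\|_\infty\le C$, and $q\le CM^{-2}$ by \eqref{eq:tail}. For (i), apply Theorem~\ref{thm:main}; the comparison of orders follows from \eqref{eq:Psib}. For (ii), take $\theta^*=\theta$ in the proof of that theorem, so that $a=0$. Lemmas~\ref{lem:disc}(i) and~\ref{lem:one} give $\|f\|\le Cx+CM^{-2}$. Now use \eqref{eq:xa} with the second choice in \eqref{eq:choices}.

\emph{Lower bound in (ii).} Shift a single kernel by $c/\sqrt M$. The Kullback--Leibler divergence and the squared $L_2$ distance both have order $1/M$, so the two-point method \cite[Chapter~2]{Ts} applies.

\emph{Lower bound in (i).} We split each of $n$ knots in two, at one of $J$ possible scales. Let $k=\min\{\KL,M^{1/5}\}$ and $n=\max\{1,\lfloor k/2\rfloor\}$. Then $k/4\le n\le k$ and $2n\le\KL$. For small constants $c_1\le\min\{1,\overline\mu/3\}$ and $c_2$, chosen in that order, put
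\[
h=\frac{c_1}n,\qquad z_i=2ih,\qquad h_j=2^{-j}h,\qquad J=64+\Big\lfloor\log_{16}\frac M{n^5}\Big\rfloor,\qquad s^2=\frac{c_2n^2\log J}M.
\]
For $1\le j\le J$ and $u_j\in(0,h_j]$, let $\psi_j$ be the tent function supported on $[-u_j,h_j]$ with
\[
\psi_j''=\frac{h_j}{u_j+h_j}\,\delta_{-u_j}-\delta_0+\frac{u_j}{u_j+h_j}\,\delta_{h_j},
\]
where $\delta_z$ is a point mass. Then $\|\psi_j\|^2=u_j^2h_j^2/(3u_j+3h_j)$, which takes every value in $(0,h_j^3/6]$. Since $8^J\log J\le16^{64}M/n^5$, we have $s^2\le h_J^3/6$ for small $c_2$. Choose each $u_j$ so that $\|\psi_j\|=s$. If $j<j'$, then $\psi_{j'}$ vanishes on $[h_j/2,h_j]$, and so
\begin{equation}\label{eq:sep}
\|\psi_j-\psi_{j'}\|^2\ge\psi_j(0)^2h_j/24\ge s^2/16.
\end{equation}

Let $b=b_{\min}$ and $\varphi(x)=e^{-|x|/b}/(2b)$, so that $\varphi''=(\varphi-\delta_0)/b^2$. Put $g_0=n^{-1}\sum_{i=1}^n\varphi(\cdot-z_i)$. For $\omega\in\{1,\dots,J\}^n$, define
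\[
W_\omega=\frac1n\sum_{i=1}^n\psi_{\omega_i}(\cdot-z_i),\qquad
g_\omega=g_0+\varphi*W_\omega''=g_0+\frac{\varphi*W_\omega-W_\omega}{b^2}.
\]
The first formula for $g_\omega$ shows that it is an admissible mixture of $2n$ Laplace kernels. The tents have disjoint supports in $[0,3c_1]$. Any $W$ supported in this interval satisfies $|\varphi*W|\le C\sqrt{c_1}\|W\|\varphi$ pointwise, and $g_0\ge c\varphi$. For small $c_1$ we conclude that
\[
\|g_\omega-g_{\omega'}\|\ge\frac{\|W_\omega-W_{\omega'}\|}{2b^2},\qquad
\mathrm{KL}(g_\omega,g_0)\le\int\frac{(g_\omega-g_0)^2}{g_0}\le C\|W_\omega\|^2=\frac{Cs^2}n.
\]
A Hamming ball of radius $n/2$ contains at most $2^nJ^{n/2}$ words. Hence there are at least $(J/4)^{n/2}\ge J^{n/3}\ge4$ words at mutual distance at least $n/2$. By \eqref{eq:sep}, their densities have pairwise squared distances at least $cs^2/n$. By Fano's inequality, every test between them has average error probability at least
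\[
1-\frac{Cc_2n\log J+\log2}{(n/3)\log J}\ge\frac14
\]
when $c_2$ is small. Thus $\mathcal R_M\ge cn(\log J)/M\ge c\Psi_M(\KL)/M$.
\end{proof}

\subsection{Discussion of the error bounds}\label{sec:disc}
Suppose $\KL\ge1$, fix the target, and take a grid satisfying (A2). In \eqref{eq:DE} we then have $\varepsilon\ge c(\eta')^{-3}$ and $C_1\ge2\eta'$, while $V_P$ is bounded away from zero. Even with $\varepsilon_1=0$, the right-hand side is at least a multiple of $(\eta')^{-3}+\eta'/M\ge M^{-3/4}$. For a well-specified model, Theorem~\ref{thm:main} gives $(\log\log M)/M$ at any fixed size and $M^{-4/5}$ uniformly over all sizes.

The rate $M^{-4/5}$, with no logarithm, also holds for targets with an arbitrary mixing distribution on the admissible kernels. Indeed, averaging $M$ kernels drawn from that distribution gives expected squared error $O(1/M)$, so we may take $\KG=\KL=M$. Theorem~\ref{thm:minimax}(i) shows that this rate is optimal.

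The other terms of \eqref{eq:DE} can be compared directly. Any fit, whatever weight was used to train it, can be inserted in Theorem~\ref{thm:main} with $\lambda=0$. Its gap is at most its training loss, so the hypothesis of \cite{DE} implies $\eta'\E\Gamma\le C_1\varepsilon_1$. If $G$ is $L_G$-Lipschitz on $[-1,1]$, the standard truncation inequality gives
\[
q\le\frac T2\int_{-2/T}^{2/T}(1-\operatorname{Re}G)\le4L_G\delta_{\max}.
\]
Our discretization term is then of order at most $\eta'\delta_{\max}^2$, against $\eta'\delta_{\max}$ in \eqref{eq:DE}.

\section{Pseudo-samples from dependent data}\label{sec:pseudo}
Following \cite[Section~4]{DE}, suppose that the training points are i.i.d.\ given an observed history, with conditional CF $G^\dagger$. This law may be discrete. Write $\E^\dagger$ for conditional expectation and $v^\dagger$ for the quantity \eqref{eq:v} under this law, and put $B^{(2)}=P^{-1}\sum_p|G(\eta_p)-G^\dagger(\eta_p)|^2$. The symbols $g$, $G$ and $q$ still refer to the bounded target density.

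\begin{theorem}[Conditional oracle inequality]\label{thm:pseudo}
Under (A2), inequality \eqref{eq:main} holds for $\E^\dagger$, with the same $A$ and with
\[
S=\min\{(1+v^\dagger)\Psi,\ \eta'\},\qquad\mathcal E=\eta'\big(q^2+\lambda^2+\E^\dagger\Gamma+B^{(2)}\big).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:noise} and \eqref{eq:xa} do not require a density. They therefore apply conditionally, with $G^\dagger$ in the definitions of $x$, $a$ and $\xi$. Replacing $G^\dagger$ by $G$ changes each of $x$ and $a$ by at most $(\eta'B^{(2)}/\pi)^{1/2}$. The last step of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
With suitable tuning, Fourier training attains the minimax $L_2$ rate for every fixed univariate Gaussian--Laplace model. It does so uniformly in the model size when $\KL\ge2$ and $\min\{\KG,\log M\}=O(\KL)$. We have not determined the exact dependence on $\KG$ outside this range, nor treated higher dimensions. Our optimal tuning lets $\lambda$ decrease with $M$, and we do not know whether a fixed $\lambda>0$ gives the same rate. It also remains to show that a practical optimizer reaches the gap in \eqref{eq:tuning}.

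\appendix
\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}
Let $(1+|x|)h\in L_2$, and let $\overline H$ equal $H(\eta_p)$ on the $p$th cell. Write $\|H\|_W^2=(2\pi)^{-1}\int_{-\eta'}^{\eta'}|H|^2$. On each cell, $\int|H-\overline H|^2\le\delta_{\max}^2\int|H'|^2$. By Plancherel's theorem,
\begin{equation}\label{eq:cell}
\|H-\overline H\|_W\le\delta_{\max}\|xh\|\le\tfrac12\|h\|+\|xh\one_{|x|>T}\|.
\end{equation}
Also $\|\overline H\|_W^2$ and $\|H\|_P^2$ agree up to a factor $\kappa$, and $\|H\|_W\le\|h\|\le\|H\|_W+\mathcal T(h)$. This proves (iii). Together with \eqref{eq:tail} and $|G_\theta(\eta)|\le C\eta^{-2}$, it proves (i). For (ii), take $h=g\one_{[-T,T]}-g_\theta$, and note that the transform of $g\one_{|x|>T}$ is bounded by $q$.

For (iv), put $\delta=2\eta'/P$ and extend the nodes to $\eta_1+\delta\mathbb Z$. Let $\|H\|_{\rm out}^2$ be $\delta/(2\pi)$ times the sum of $|H|^2$ over the added nodes. Take $h=(g-g_\theta)\one_{[-T,T]}$. Since $T\le\pi/\delta$, Parseval's identity gives
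\[
\|g-g_\theta\|^2=\|H\|_P^2+\|H\|_{\rm out}^2+\|(g-g_\theta)\one_{|x|>T}\|^2.
\]
Inequality \eqref{eq:cell} also holds on the extended grid. By \eqref{eq:tail}, cutting a mixture off at $\pm T$ thus changes its transform by $O(M^{-2})$ in both grid norms. The first norm on the right is therefore $\|G-G_\theta\|_P+O(\sqrt{\eta'}q+M^{-2})$. Replacing $\theta$ by $\theta'$ changes the second by $O((\eta')^{-3/2}+M^{-2})$ and the third by $O(M^{-2})$. Now (iv) follows from the triangle inequality in $\R^3$ and the monotonicity of the Euclidean norm on nonnegative vectors. \qed

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
In this appendix constants may depend on $\KG$. It suffices to show that the functions $f/\|f\|$ form a relatively compact subset of $L_2$, since the Fourier tails of such a set vanish uniformly. Write $f=u+w$, with Gaussian part $u$ and Laplace part $w$.

\paragraph{Gaussian part.}
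We use annihilating operators of the kind employed in \cite{LM}. Suppose $u$ has $n=2\KG>0$ terms, and put $\mathcal D_j=\sigma_j^2\partial_x+x-\mu_j$. This operator lowers the degree of a polynomial multiplying the $j$th Gaussian. For any other Gaussian it raises the degree by at most one. Hence
\begin{equation}\label{eq:ann}
\mathcal D_n^{2^{n-1}}\cdots\mathcal D_2^2\,\mathcal D_1u=0,
\end{equation}
an equation of order $m=2^n-1$. Let $\|y\|_{(i)}=\sum_{a+b\le i}\|x^ay^{(b)}\|$. Apply the identity
\[
\|\sigma^2z'+xz\|^2=\sigma^4\|z'\|^2+\|xz\|^2-\sigma^2\|z\|^2
\]
to $z=x^ay^{(b)}$. Commutators have lower order, so $\|y\|_{(i+1)}\le C(\|\mathcal D_jy\|_{(i)}+\|y\|_{(i)})$. Iterating along \eqref{eq:ann} gives $\|u\|_{(m)}\le C\|u\|_{(m-1)}$. The embedding between these two norms is compact, so Ehrling's lemma gives $\|u\|_{(m)}\le C\|u\|$.

Thus every $L_2$-bounded sequence of Gaussian parts has a convergent subsequence. Its limit satisfies an equation of the form \eqref{eq:ann}. Solving one first-order factor at a time shows that the limit is real analytic and $O(e^{-cx^2})$.

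\paragraph{Laplace part.}
Up to sign, $w=\alpha e^{-|x-\nu|/b}-\alpha'e^{-|x-\nu'|/b'}$ with $\alpha,\alpha'\ge0$ and $\nu\le\nu'$. On $[\nu',\infty)$ it lies in the span of $e^{-x/b}$ and $(e^{-x/b}-e^{-x/b'})/(b-b')$. This pair depends continuously on $(b,b')$ and stays linearly independent, also in the limit $b=b'$. Hence $|w|+|w'|\le C\|w\|e^{-c|x|}$ there, and likewise on $(-\infty,\nu]$. Between the knots, $w$ is monotone. By Helly's theorem and dominated convergence, every $L_2$-bounded sequence of Laplace parts has a convergent subsequence. On $(\overline\mu,\infty)$ its limit is an exponential polynomial.

\paragraph{No cancellation.}
We claim that $\|u\|+\|w\|\le C\|f\|$. Otherwise, normalizing and passing to limits gives $u=-w\ne0$. An exponential polynomial with Gaussian decay is zero. So $u$ vanishes on $(\overline\mu,\infty)$, and then everywhere by analyticity, a contradiction. The claim and the two compactness statements prove the lemma. \qed

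\section{Proof of Lemma~\ref{lem:ent}}\label{app:ent}
Put $f=g_\theta-g_{\theta^*}$ with $\|f\|\le r$, and $L=\log(16+1/\epsilon)$. We use four elementary facts.
\begin{enumerate}[topsep=2pt,itemsep=1pt,label=(F\arabic*)]
\item The distribution $g_\theta''+\sum_\ell\beta_\ell^{\mathcal L}b_\ell^{-2}\delta_{\nu_\ell}$ is a function bounded by $C$.
\item Away from its knot, if any, each kernel has $j$th derivative bounded by $C^{j+1}j!$. The same holds for the branches $e^{\pm(x-\nu)/b}/(2b)$ on $|x-\nu|\le1$. Fix a sufficiently small constant $h_0\le1$. On intervals of length at most $h_0/n$, Taylor polynomials of degree less than $D$ then approximate these functions within $C(2n)^{-D}$.
\item The restrictions of all mixtures to $|x|\ge\overline\mu+1$ lie within $\epsilon$ of one linear space of dimension $O(L^2)$. To see this, truncate at $|x|=CL$ and use Taylor polynomials of degree $O(L)$ on intervals of length $h_0$.
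\item If $u$ is concave on $(x-\rho,x+\rho)$, then $|u(x)|+\rho|u'(x\pm)|\le C\rho^{-1/2}\|u\|_{L_2(x-\rho,x+\rho)}$.
\end{enumerate}

\paragraph{Step 1: a one-sided curvature bound.}
Let $I$ be an open interval of length $h\le h_0/n$ that contains no knot of $\theta^*$ and at most $m$ knots of $\theta$. Let $D\ge3$. We claim that there are a function $\tilde f$ on $I$ and a number $A_I\ge0$ with
\begin{equation}\label{eq:curv}
|f-\tilde f|\le C(2n)^{-D},\qquad\tilde f''\le A_I\le CD^5(m+1)^2h^{-5/2}\|\tilde f\|_{L_2(I)},
\end{equation}
where $\tilde f''$ is understood as a distribution.

Choose $x_0$ in the middle third of $I$, not a knot, and let $f_0$ be the analytic continuation of $f$ from $x_0$. On $I$ we have $f=f_0-w$, where
\[
w(x)=\sum_{\nu_\ell\in I}\frac{\beta_\ell^{\mathcal L}}{b_\ell}\sinh\frac{(s_\ell(x-\nu_\ell))_+}{b_\ell},\qquad s_\ell=\operatorname{sign}(\nu_\ell-x_0).
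\]
The weights are nonnegative, so $w$ is convex and nonnegative. It vanishes near $x_0$, and $0\le w''\le w/b_{\min}^2$ away from the knots. Let $p$ be the Taylor polynomial of $f_0$ given by (F2). Set $\tilde f=p-w$ and $A_I=\sup_I|p''|$. Only the upper bound on $A_I$ remains to be proved.

Apply (F4) at $x_0$ to the concave function $\tilde f-A_I(x-x_0)^2/2$. This bounds $p(x_0)$ and $p'(x_0)$, and hence
\[
p_*:=\sup_I|p|\le C\big(h^{-1/2}\|\tilde f\|_{L_2(I)}+A_Ih^2\big).
\]
If $p_*>b_{\min}^2A_I/4$, then for small $h_0$ we get $A_I\le Ch^{-1/2}\|\tilde f\|_{L_2(I)}$, which suffices.

Suppose instead that $p_*\le b_{\min}^2A_I/4$. Markov's inequality for polynomials gives $|p'''|\le2D^2A_I/h$ on $I$. So $|p''|\ge A_I/2$ on a subinterval $I_0$ of length $h/(4D^2)$. The knots cut $I_0$ into at most $m+1$ intervals $U$. On each $U$, let $\psi=y^2(1-y)^2$, where $y\in[0,1]$ is the affine coordinate. Integration by parts gives $\int_U\tilde f\psi''=\int_U(p''-w'')\psi$. Since $w=p-\tilde f$, we have $0\le w''\le A_I/4+|\tilde f|/b_{\min}^2$ on $U$. Therefore
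\[
\frac{A_I}4\cdot\frac{|U|}{30}\le C|U|^{-2}\int_U|\tilde f|,\qquad\text{and so}\qquad A_I^2|U|^5\le C\|\tilde f\|_{L_2(U)}^2.
\]
Summing over $U$ and using $\sum_U|U|^5\ge|I_0|^5/(m+1)^4$ proves \eqref{eq:curv}.

\paragraph{Step 2: a small family of meshes.}
Let $R\ge\overline\mu+1$, $D\ge3$ and $t\in(0,1/2]$, and put $\gamma=\epsilon/(rD^5)$. Cut $[-R,R]$ at the knots of $\theta^*$ and at the multiples of $h_0/n$. This gives $O(nR)$ open \emph{base intervals}, of which $O(n)$ meet $[-\overline\mu,\overline\mu]$.

We refine them according to mass, in the spirit of \cite{BS}. For a base interval $I$, let $\beta_I$ be the total weight of the knots of $\theta$ in $I$, and put
\[
m_I=\#\{\ell:\nu_\ell\in I\}+\lceil n\beta_I\rceil.
\]
Then $\sum_Im_I\le3n$, so the vector $(m_I)$ takes at most $e^{Cn}$ values. Divide $I$ into $m_I+1$ equal pieces $U$. Divide each piece into two end cells of length $t|U|$ and $O(\gamma^{-1}\log(1/t))$ geometrically graded inner cells. Choose the grading so that each inner cell has length at most $\gamma$ times its distance from $\partial U$. Let $\Pi$ be the orthogonal projection onto the functions that are affine on each cell and zero outside $[-R,R]$. We claim that
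\begin{equation}\label{eq:proj}
\|f-\Pi f\|_{L_2[-R,R]}\le C\big(\epsilon+\sqrt R\,(2n)^{-D}+\sqrt R\,tn^{-2}\big).
\end{equation}

On an end cell, (F1) shows that $f$ is uniformly within $Ct|U|(\beta_I+|U|)\le Ctn^{-2}$ of an affine function. For the inner cells, put $d(x)=\operatorname{dist}(x,\partial U)$. By (F4) with $\rho=d(x)/2$ and Fubini's theorem, $\int_Ud^2|u'|^2\le C\int_Uu^2$ for every concave $u$. Apply this to $\tilde f-A_I(x-\inf U)^2/2$, sum over the pieces of $I$, and use \eqref{eq:curv} with $m=m_I$:
\[
\sum_{U\subset I}\int_Ud^2|\tilde f'|^2\le C\Big(\|\tilde f\|_{L_2(I)}^2+\frac{A_I^2|I|^5}{(m_I+1)^4}\Big)\le CD^{10}\|\tilde f\|_{L_2(I)}^2.
\]
The powers of $m_I+1$ cancel here, which is what keeps the entropy linear in $n$. By Poincar\'e's inequality, the error of $\Pi\tilde f$ on the inner cells is at most $C\gamma D^5\|\tilde f\|_{L_2[-R,R]}$. Together with the first bound in \eqref{eq:curv}, this proves \eqref{eq:proj}.

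Order the knots of $\theta$, and assign each to a closed cell containing it. Call $(m_I)$ together with this assignment the \emph{type} of $\theta$. The type determines $\Pi$. Every mesh has at most $N_0=\lceil CnRD^5(r/\epsilon)\log(1/t)\rceil$ cells, so
\begin{equation}\label{eq:types}
\log\#\{\text{types}\}\le Cn+\log\binom{N_0+n}{n}\le Cn\log\Big(RD\,\frac r\epsilon\,\log\frac et\Big).
\end{equation}

\paragraph{Step 3: polynomial images.}
Let $Q$ be a polynomial map of degree at most $d\ge1$ from $\R^s$ to a Euclidean space. Suppose that $N$ points of its image lie in a ball of radius $\rho\ge\epsilon$ and are $\epsilon$-separated. Then
\begin{equation}\label{eq:poly}
\log N\le Cs\log(2d\rho/\epsilon).
\end{equation}
This follows from Dudley's random extraction argument \cite{Du} and Warren's theorem; see \cite{ZK} for related bounds. Warren's theorem \cite[Theorem~3]{Wa} states that $m\ge s$ polynomials of degree at most $d$ in $s$ variables realize at most $(4edm/s)^s$ sign vectors in $\{\pm1\}^m$.

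To prove \eqref{eq:poly}, translate and rescale to the unit ball. For two of the points $y,y'$, the angle between $(y,1)$ and $(y',1)$ is at least $\epsilon/2$. A standard Gaussian linear functional thus gives these vectors opposite signs with probability at least $\epsilon/(2\pi)$. By a union bound, some $m=s+\lceil4\pi\epsilon^{-1}\log N\rceil$ functionals give all $N$ points distinct strict sign vectors. For $z=s^{-1}\log N$, Warren's theorem yields $z\le\log(Cd/\epsilon)+\log(1+z)$, and \eqref{eq:poly} follows.

\paragraph{Step 4: proof of \eqref{eq:ent}.}
It suffices to construct a $C\epsilon$-net of the stated size, since replacing $\epsilon$ by $\epsilon/C$ changes only the constant.

First suppose $\epsilon\ge n^{-3}$. Take $R=\overline\mu+1$, $D=3$ and $t=\min\{1/2,n^2\epsilon\}$, so that the bound in \eqref{eq:proj} is $C\epsilon$. Fix a type. On the at most $n$ cells that are assigned a knot, approximate $f$ by $\Pi f$. Removing these cells from the base intervals leaves $O(n)$ knot-free intervals. On each of them, $f$ is within $Cn^{-3}$ of a quadratic, by (F2). Together with (F3), this places all $f$ of the given type within $C\epsilon$ of one linear space of dimension $O(n+L^2)=O(n)$. Now \eqref{eq:ent} follows from \eqref{eq:types} and \eqref{eq:poly} with $d=1$.

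Next suppose $\epsilon<n^{-3}$. Take $R=CL$, $D=\lceil CL\rceil$ and $t=\epsilon/(2R)$, with $C$ large. Then $\|f-\Pi f\|\le C\epsilon$ on the whole line. In every kernel of $g_\theta$, replace the exponential function by its Taylor polynomial of degree $O(L^2)$. Its argument is $O(L^2)$ on $[-R,R]$, so we can arrange that the result $\bar g_\theta$ is within $\epsilon$ of $g_\theta$ in $L_2[-R,R]$.

For a fixed type, the integrals of $\bar g_\theta$ and $x\bar g_\theta$ over each cell are polynomials of degree $O(L^2)$ in the weights, locations and inverse scales. For the $\ell$th Laplace term on the cell containing $\nu_\ell$, this is seen by splitting the integral at $\nu_\ell$. So $f$ is within $C\epsilon$ of $\Pi(\bar g_\theta-g_{\theta^*})$, which lies in the image of a polynomial map of at most $3n$ variables. By \eqref{eq:types} and \eqref{eq:poly}, there is a $C\epsilon$-net with logarithmic size at most $Cn(\log(r/\epsilon)+\log L)$. Since $1/(n^2\epsilon)>\epsilon^{-1/3}$ in this case, \eqref{eq:ent} follows.

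\paragraph{Step 5: proof of \eqref{eq:ent2}.}
Suppose $K>M^{1/5}$. By (F1), the functions $Cx^2-g_\theta$ are convex on $[-\overline\mu-1,\overline\mu+1]$. They are also uniformly bounded and Lipschitz there. Such a class has sup-norm entropy $O(\epsilon^{-1/2})$ \cite{Br}. With (F3), the whole model therefore has $L_2$ entropy $O(\epsilon^{-1/2})$. As $r\ge r_0\ge M^{-2/5}$, this gives \eqref{eq:ent2}.

Suppose $K\le M^{1/5}$. We first reduce the number of Gaussians by Carath\'eodory's theorem, as in \cite{GV}. Let $R=C\sqrt{\log M}$. Periodize a Gaussian kernel with period $2R$, keep the frequencies of size at most $R$, and restrict to $[-R,R]$. For large $C$, this shows that all Gaussian kernels lie within $1/(20M)$ of one linear space of dimension $O(\log M)$. The projection of a Gaussian mixture onto this space is matched by a mixture of $O(\log M)$ of its components with the same total weight.

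Hence every $g_\theta$ is within $1/(10M)\le ur/5$ of a model with at most $n$ components, where $K\le n\le CK$. Apply \eqref{eq:ent} to that model with radius $2r$ and $\epsilon=ur/2$. Since $r\ge(K/M)^{1/2}$, we have $1/(n^2\epsilon)\le2(M/K^5)^{1/2}/u$. The entropy is therefore at most
\[
CK\big[\log(4/u)+\log\log(16M/K^5)\big]\le C\Psi u^{-1/2}.
\]
This completes the proof. \qed

\end{document}
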